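# Non-Lazy Convergence of Shallow Neural Networks Below Linear Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent fits $n$ data points with a sufficiently wide shallow network, and most proofs of this fact keep the network close to its linearization. Song et al. (2021) showed that $\tilde\Omega(n^{3/2})$ parameters suffice when both layers are trained from Gaussian weights, and asked for conditions that guarantee non-lazy training. We improve their theorem in two ways, for deterministic well-conditioned inputs and arbitrary bounded labels. First, at their initialization scale, width $(1+o(1))n$ suffices for Lipschitz activations including ReLU, and the constant $1$ is optimal. Second, for smooth centered activations and larger output weights, we prove linear convergence at width $n^{1-c}$ in a regime that is provably not lazy. This regime is governed by an explicit critical value $\tau\asymp n$. If the output layer starts with squared norm $M>\tau$, the loss tends to zero while the tangent kernel of the hidden layer is multiplied by $1-\tau/M$. At and just below the critical value, the output layer collapses. The proof rests on an approximate conservation law that does not require a homogeneous activation.

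## 1 Introduction

The training loss of a neural network is nonconvex, yet gradient descent routinely drives it to zero, even on random labels [23]. The standard explanation is that a wide network stays close to its linearization at the initial weights [7, 10]. This behavior is called *lazy training* [6]. Much less is known about convergence when it fails.

Song, Ramezani-Kebrya, Pethick, Eftekhari and Cevher [20] study a network with $d_0$ inputs and $d_1$ hidden neurons. Its two layers start from independent Gaussian weights with standard deviations $\omega_1,\omega_2$ and are trained with one step size. For $\omega_1\omega_2\lesssim(d_0d_1)^{-1/2}$ and labels of norm at most one, their main theorem gives linear convergence once
$$d_1=\tilde\Omega\big(\sqrt n\,\sigma_{\max}(X)^2/\sigma_{\min}(X^{*p})^3\big).$$
For typical data this means $d_0d_1=\tilde\Omega(n^{3/2})$. Two questions remain.

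- **What is the right width at this initialization scale?** The method of Nguyen [16], combined with a matrix Chernoff bound, gives linear width up to logarithms. It does not locate the threshold for a Gaussian first layer of fixed scale.
- **Can training be convergent and provably non-lazy?** The analysis in [20] bounds the distance to the linearized model only from above. A lower bound is posed there as an open problem.

We show that the width threshold at this scale is $(1+o(1))n$. We then show that a larger ratio $\omega_2/\omega_1$ permits polynomially fewer than $n$ neurons. Near a critical value of the ratio, which we compute, gradient descent converges to a global minimum and departs from its linearization by a constant fraction of the initial loss. Table 1 compares these results with earlier ones.

### 1.1 Summary of contributions

- **Sharp width.** With small output weights, $d_1\ge n+n^{1-c}$ suffices for Lipschitz activations, and the statement fails for every $d_1<n$ (Theorem 2). No bound on the iterates is assumed.
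- **Sublinear width.** For smooth centered activations, gradient descent on both layers converges linearly at width $n^{1-c}$ when $d_1\omega_2^2$ exceeds $\tau$ by any fixed factor (Theorem 3).
- **Non-lazy training.** We determine the change of the hidden layer's tangent kernel, prove a lower bound on the gap to the linearized loss, and show that the output layer collapses at the critical scale (Theorem 4).

### 1.2 Further related work

**Table 1.** Convergence to zero quadratic loss.

| Reference | Setting | Initialization | Size | Proved non-lazy |
|---|---|---|---|---|
| Oymak and Soltanolkotabi [17] | smooth, first layer | Gaussian | $d_0d_1\gtrsim n^2$ | no |
| Song et al. [20] | smooth, both layers | Gaussian | $d_0d_1=\tilde\Omega(n^{3/2})$ | no |
| Nguyen [16] | ReLU, all layers | inflated full-rank features | $d_1\ge n$ | no |
| Bombari et al. [3] | deep, random inputs | duplicated neurons | $\tilde\Omega(n)$ parameters | no |
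| Chen et al. [5] | shallow, $n\le d_0$ | mean-field | wide | yes |
| **Theorem 2** | Lipschitz, both layers | Gaussian | $d_1=(1+o(1))n$ | no |
| **Theorems 3, 4** | smooth, both layers | Gaussian | $d_1=n^{1-c}$ | **yes** |

For random inputs, the tangent kernel is invertible at initialization with $\tilde\Omega(n)$ parameters [3, 15]. Bombari et al. [3] deduce convergence by duplicating neurons to cancel the initial output and enlarging the output layer until training is lazy. They use fewer parameters than we do. Our weights are independent, our inputs are deterministic, and our kernel changes at leading order.

Non-lazy convergence of shallow networks is known for $n\le d_0$ [5] and for orthogonal inputs [4]. We know of no earlier result for $n\gg d_0$ with fewer neurons than samples. Ma, Wu and E [14] observed numerically that most output weights of a narrow network are "quenched" under Xavier-type initialization. Theorem 4(d) proves a related collapse.

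Our conservation law is modeled on the balancedness invariant of linear networks [1, 8]. The effect of layer imbalance on lazy training is studied in [2, 11], and a scalar rescaling of the kernel also appears for Bayesian linear networks [13]. Here an approximate invariant holds for the nonlinear features, measured in the inverse tangent kernel. The optimization step of Theorem 2 follows [16]; its new ingredient is a singular value bound.

**Notation.** We write $\|\cdot\|$ for Euclidean and Frobenius norms, $\|\cdot\|_\infty$ for the largest absolute entry, and $\odot$ for the entrywise product. For a symmetric tensor $\mathcal T$, $\|\mathcal T\|_{\rm op}$ is its largest value on unit vectors, and $\mathcal T[\Delta]$ is its contraction with $\Delta$ in one slot. The matrix $X^{*l}$ has columns $x_i^{\otimes l}$. For $K\succ0$, put $\|u\|_K^2=u^\top Ku$ and $\|A\|_{\rm rel}=\sigma_{\max}(K^{-1/2}AK^{-1/2})$.

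Throughout, $L=\log n$ and $n$ is large. Constants $C$ and terms $o(1)$ depend only on $\phi$ and on the fixed parameters $\alpha,B,p,q,\delta$ below. "With high probability" (w.h.p.) means with probability at least $1-e^{-L^2/C}$.

## 2 Problem, definitions, and assumptions

Let $X\in\mathbb R^{d_0\times n}$ have unit columns $x_i$, and let $Y\in\mathbb R^{d_2\times n}$. Write $m=d_1$. For $\Theta=(W,V)\in\mathbb R^{m\times d_0}\times\mathbb R^{d_2\times m}$, consider
$$h(\Theta)=\|V\phi(WX)-Y\|^2,\qquad \Theta_{k+1}=\Theta_k-\eta\nabla h(\Theta_k).\tag{1}$$
The entries of $W_0$ are $\mathcal N(0,1)$ and those of $V_0$ are $\mathcal N(0,\omega_2^2)$, all independent. Any other fixed $\omega_1$ can be absorbed into $\phi$. Let $c_l=\mathbb E[\phi(g)\mathrm{He}_l(g)]$, with $g\sim\mathcal N(0,1)$, be the Hermite coefficients.

**Assumption 1 (Data).** The activation is Lipschitz. For constants $\alpha\in(0,1]$, $B\ge1$ and an integer $p\ge1$ with $c_p\ne0$,
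$$\sigma_{\max}(X)^2\le Bn^{1-\alpha},\qquad \sigma_{\min}(X^{*p})\ge1/B.$$

These are the conditions used in the order analysis of [20]. Theorem 2 needs nothing else. The other results also use Assumptions 2 and 3.

**Assumption 2 (Smooth networks).** We have $d_2=1$ and $c_0=0$. For some integer $q\ge3$, $\sigma_{\max}(X^{*q})\le B$, and $\phi$ has bounded continuous derivatives of orders $1,\dots,q+1$.

**Remark 1.** The activation conditions hold for tanh and erf. They also hold for sigmoid, softplus and GeLU after subtracting a constant. If $\phi$ is not affine, all the data conditions follow from $\max_{i\ne i'}|\langle x_i,x_{i'}\rangle|\le n^{-\alpha}$. Indeed, Gershgorin's theorem gives $\sigma_{\max}(X)^2\le2n^{1-\alpha}$ and $(X^{*l})^\top X^{*l}=I+o(1)$ for $l>1/\alpha$. A non-affine Lipschitz function has infinitely many nonzero $c_l$.

For $u\in\mathbb R^n$, put $F_u(w)=\sum_iu_i\phi(\langle w,x_i\rangle)$.

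**Definition 1 (Critical scale).** With $w\sim\mathcal N(0,I)$, define symmetric matrices $\Sigma$ and $K$ by
$$u^\top\Sigma u=\mathbb E F_u(w)^2,\qquad u^\top Ku=\mathbb E\|\nabla F_u(w)\|^2.$$
Set
$$\tau=\operatorname{trace}(K^{-1}\Sigma),\qquad M=m\omega_2^2,\qquad\kappa=\tau/M.$$

Thus $\Sigma$ and $K$ are the population kernels of the output layer and the hidden layer.

**Lemma 1.** *Under Assumptions 1 and 2, $I/C\preceq\Sigma\preceq K\preceq C\Sigma$. Hence $n/C\le\tau\le n$. Moreover, $\operatorname{trace}K\le Cn$, and $\mathbb E\|\nabla^kF_u(w)\|^2\le C\|u\|_K^2$ for $k\le q$.*

See Appendix A for the proof.

**Assumption 3 (Width, scale and labels).** With $c=\alpha/(8q+32)$,
$$n^{1-c}\le m\le n^2,\qquad L^4\le\omega_2\le n^c,\qquad\kappa\le B.$$
The labels are $Y=Y_0+\beta\sqrt M\,\xi^\top$. Here $\|Y_0\|\le B\sqrt n$, $\beta\in[0,B]$, and $\xi\sim\mathcal N(0,I_n)$ is independent of $\Theta_0$.

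The case $\beta=0$ covers arbitrary bounded labels, and $\beta>0$ adds random labels of the size of the initial output. All our results hold simultaneously for every admissible $Y_0$. We also fix $\delta\in(0,1/2)$.

## 3 Gradient flow

In this section and the next, Assumptions 1–3 are in force. Put
$$\gamma=1/M,\quad v=\sqrt\gamma\,V^\top,\quad y=\sqrt\gamma\,Y^\top=y_0+\beta\xi,\quad\Phi=\phi(WX),\quad r=y-\Phi^\top v.$$
Then $v(0)=a/\sqrt m$, where $\mathbf g=(W_0,a,\xi)$ is a standard Gaussian vector, and
$$\gamma n\le C,\qquad\gamma m=\omega_2^{-2}\le L^{-8},\qquad\|y_0\|\le C.\tag{2}$$
Let $w_j$ and $w_j^0$ be the rows of $W$ and $W_0$. The gradient flow of $\frac12\|r\|^2=h/(2M)$ in the variable $\Theta$ is
$$\dot w_j=v_j\nabla F_r(w_j),\qquad\dot v_j=\gamma F_r(w_j).\tag{3}$$
For $b\in\mathbb R^m$, define $H(b,W)$ by $u^\top H(b,W)u'=\sum_jb_j\langle\nabla F_u(w_j),\nabla F_{u'}(w_j)\rangle$. Then
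$$\dot r=-Ar,\qquad A=H(v\odot v,W)+\gamma\Phi^\top\Phi,\qquad\frac{d}{dt}\|v\|^2=2\gamma\langle r,y-r\rangle.\tag{4}$$

**Lemma 2 (Initialization).** *(a) W.h.p. the following event $\mathcal E$ occurs. We have*
$$\|a\|_\infty,\ \|W_0X\|_\infty\le L,\qquad\big|\|v(0)\|^2-1\big|\le1/L,\qquad\|\xi\|+\|\Phi_0^\top v(0)\|\le C\sqrt n,$$
*and $\|H(v(0)\odot v(0),W_0)-\|v(0)\|^2K\|_{\rm rel}\le1/L$. For all $u$ and $1\le k\le q$,*
$$\sum_j\|\nabla^kF_u(w_j^0)\|^2\le Cm\|u\|_K^2,\qquad\|\Phi_0u\|^2\le C(m+L^4n)\|u\|_K^2.\tag{5}$$
*(b) For deterministic $b,b'$ with entries bounded by $L^2/\sqrt m$, w.h.p.*
$$\|H(b\odot b',W_0)-\langle b,b'\rangle K\|_{\rm rel}\le\frac1L,\qquad\Big|\|\Phi_0^\top b\|_{K^{-1}}-\sqrt\tau\|b\|\Big|\le\frac{\sqrt n}L.$$

The proof is in Appendix A. When $m\ll n$, the weights travel too far for a worst-case bound on the change of the Jacobian. We show instead that the residual retains the small derivatives of a Gaussian vector. Set
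$$\Lambda=n^c,\quad\varepsilon=n^{-\alpha/2}=\Lambda^{-4q-16},\quad\Gamma=\Lambda^{2q+7},\quad T=L^2,\quad\chi(t)=(t+1/n)^{-1/2},$$
and define a norm, depending on $W_0$, by
$$N(u)=\|u\|_\infty+\max_j\frac{|F_u(w_j^0)|+\|\nabla F_u(w_j^0)\|}{\sqrt n}+\max_{j,\ 2\le k\le q}\frac{\|\nabla^kF_u(w_j^0)\|_{\rm op}}{\varepsilon\sqrt n}.$$

**Definition 2 (Regular trajectories).** For $\mathbf g\in\mathcal E$, let $t_*\le T$ be the largest time up to which the following hold for every admissible $y_0$:

- (R1) $\|v\|^2\ge\delta/2$;
- (R2) $\|H(v\odot v,W)-\|v\|^2K\|_{\rm rel}\le\delta/4$;
- (R3) $\|v\|_\infty\le L^2/\sqrt m$;
- (R4) $N(r)\le\Lambda^{q+5}\chi$;
- (R5) $\max_j\|\nabla F_r(w_j^0)\|-\min_j\|\nabla F_r(w_j^0)\|\le\sqrt n\,\chi/L$.

Put $\mathcal G_t=\{\mathbf g\in\mathcal E:t_*\ge t\}$.

These conditions hold at time zero (Appendix B). Let $\mathcal B_j$ be the ball of radius $2\Lambda$ around $w_j^0$. The negative curvature of the loss is controlled by
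$$\lambda(t)=\sqrt\gamma\max_j\|\nabla F_r(w_j)\|+\frac{L^2}{\sqrt m}\max_j\sup_{\mathcal B_j}\|\nabla^2F_r\|_{\rm op}.$$

**Lemma 3 (A priori bounds).** *On $[0,t_*]$ we have $\|r(t)\|\le e^{-t/C}\|r(0)\|$, $\|v\|\le C$ and $\|w_j-w_j^0\|\le\Lambda$. Moreover,*
$$\int_0^{t_*}\|r\|_K\,dt\le C\sqrt n,\qquad\int_0^{t_*}\lambda\,dt\le C.$$

**Lemma 4 (Stability).** *Let $\mathbf g,\mathbf g'\in\mathcal G_t$ satisfy $\|W_0-W_0'\|\le\Lambda$, and let $y_0,y_0'$ be admissible. Put $D=\|\Theta'(0)-\Theta(0)\|+L\|y'-y\|$ and $R(t)=\int_0^tr$. At time $t$,*
$$\|\Theta'-\Theta\|\le CD,\qquad\|r'-r\|\le CL\sqrt\Gamma\,\chi D,\qquad\|R'-R\|_K\le CL^2\Gamma D.$$

Both lemmas are deterministic and are proved in Appendices B and C. Lemma 4 makes the trajectory a Lipschitz function of a Gaussian vector. Gaussian concentration then improves (R2)–(R5), as shown in Appendix D.

**Lemma 5 (Persistence).** *W.h.p., either $t_*=T$, or $\|v(t_*)\|^2=\delta/2$ for some $y_0$. Moreover, for all $s,t\le t_*$ and all $y_0$,*
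$$\|H(v(s)\odot v(t),W(t))-\langle v(s),v(t)\rangle K\|_{\rm rel}\le C/L,\tag{6}$$
$$\gamma\|\Phi_0^\top v(s)\|_{K^{-1}}^2=\kappa\|v(s)\|^2+O(1/L).\tag{7}$$

From now on we work on this event. The only remaining obstacle to convergence is that $v$ might become small. The next lemma decides when this happens.

**Lemma 6 (Conservation law).** *For all $s,t\le t_*$,*
$$\gamma\|\Phi(t)^\top v(s)\|_{K^{-1}}^2-\langle v(s),v(t)\rangle^2=\kappa\|v(s)\|^2-\langle v(s),v(0)\rangle^2+O(1/L).\tag{8}$$

*Proof.* Fix $b=v(s)$ and put $z(t)=\Phi(t)^\top b$. By (3),
$$\dot z=H(b\odot v,W)r,\qquad\frac d{dt}\langle b,v\rangle=\gamma\langle z,r\rangle.$$
By (6), $\dot z=\langle b,v\rangle Kr+e$ with $\|e\|_{K^{-1}}\le C\|r\|_K/L$. Together with (2), (7) and Lemma 3, this gives $\sqrt\gamma\|z\|_{K^{-1}}\le C$. Therefore
$$\Big|\frac d{dt}\big(\gamma\|z\|_{K^{-1}}^2-\langle b,v\rangle^2\big)\Big|=2\gamma|z^\top K^{-1}e|\le C\sqrt\gamma\,\|r\|_K/L.$$
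The right side integrates to $O(1/L)$, and (7) gives the value at time zero. ∎

**Theorem 1 (Gradient flow).** *If $\kappa\le1-\delta$, then $t_*=T$. Whenever $t_*=T$, the numbers $\varrho=\|v(T)\|^2$ and $\vartheta=\langle v(T),v(0)\rangle^2$ satisfy*
$$\varrho^2+\kappa\varrho-\vartheta=\gamma\|y\|_{K^{-1}}^2+o(1),\qquad1-\kappa-o(1)\le\vartheta\le\varrho+o(1).\tag{9}$$

*Proof.* Taking $s=0$ in (8) gives $\langle v(0),v(t)\rangle^2\ge1-\kappa-o(1)$. If $\kappa\le1-\delta$, then $\|v(t)\|^2\ge\delta-o(1)$, so Lemma 5 forces $t_*=T$.

When $t_*=T$, Lemma 3 gives $\|\Phi(T)^\top v(T)-y\|=o(1)$. Taking $s=t=T$ in (8) proves the identity in (9). The upper bound on $\vartheta$ is the Cauchy–Schwarz inequality. ∎

## 4 Gradient descent

Iteration (1) is the Euler scheme for (3) with step $2M\eta$. Since the negative curvature has a bounded integral, a polynomially small step suffices to follow the flow.

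**Lemma 7 (Gradient descent).** *For every constant $C_1$ there is a constant $C_2$ such that, if $\eta\le n^{-C_2}$, then*
$$\|\Theta_k-\Theta(2M\eta k)\|\le n^{-C_1}\quad\text{whenever }2M\eta k\le t_*.$$
*If $t_*=T$, all later iterates stay within $n^{-C_1}$ of $\Theta(T)$. In that case the iterates converge, and $h(\Theta_k)\le(1-\eta M/C)^kh(\Theta_0)$ for all $k$.*

See Appendix E for the proof.

## 5 Shallow neural networks

### 5.1 The sharp width for small output weights

If $\phi$ is not differentiable, we interpret (1) using any function $\dot\phi$ bounded by the Lipschitz constant in place of the derivative.

**Theorem 2 (Sharp width).** *Under Assumption 1, suppose that*
$$d_1\ge n+n^{1-\alpha/9},\qquad0\le\omega_2\le B/\sqrt{d_1d_2},\qquad\eta\le1/(Cd_1n).$$
*Then w.h.p., for every $Y$ with $\|Y\|\le B\sqrt n$, gradient descent converges to a global minimum and*
$$h(\Theta_k)\le(1-\eta n^{1-\alpha/2})^kh(\Theta_0).$$
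*For every $d_1<n$, the same statement is false.*

The proof is in Appendix F. For $d_2\le d_0$, this range contains the scale $\omega_2=O((d_0d_1)^{-1/2})$ of [20]. The theorem drops that paper's assumptions of smoothness and of bounded $V_k$, and it allows labels larger by a factor $\sqrt n$. Optimality refers to a guarantee that is uniform over the labels and over this range of $\omega_2$.

### 5.2 Main result below linear width

To go below $n$ neurons, one must therefore exclude small output weights.

**Theorem 3 (Sublinear width).** *Under Assumptions 1–3, suppose that $\kappa\le1-\delta$ and $\eta\le n^{-C}$. Then w.h.p., for every admissible $Y_0$, gradient descent converges to a global minimum and*
$$h(\Theta_k)\le(1-\eta d_1\omega_2^2/C)^kh(\Theta_0).$$

*Proof.* Combine Theorem 1 and Lemma 7. ∎

**Remark 2.** For $n^{1-c}\le d_1\le n/L^9$, every $\kappa\in[\delta,B]$ is allowed by Assumption 3: take $\omega_2=\sqrt{\tau/(\kappa d_1)}$. These values of $\omega_2$ lie outside the range of [20]. By (3), the same dynamics arise at the standard scale $\omega_2=d_1^{-1/2}$, with labels $y$, if the output layer's step size is $\kappa/\tau$ times that of the hidden layer.

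### 5.3 Order analysis

Suppose that $\phi$ is not affine and that the inputs are independent and uniform on the sphere, with $n\asymp d_0^{\,s}$ for an integer $s\ge2$. With probability tending to one, $\sigma_{\max}(X)^2=O(n/d_0)$ and inner products between distinct inputs are $O(\sqrt{L/d_0})$. We may therefore take $\alpha=1/s$, $q=2s+1$, and any $p\ge q$ with $c_p\ne0$.

The sufficient width in [20] is then $\tilde\Omega(n^{3/2-1/s})$. Theorem 2 reduces it to $(1+o(1))n$. Theorem 3 reduces it to $n^{1-c}$ with $c=1/(16s^2+40s)$. We have not optimized this exponent.

## 6 Lazy training

Following [6], let $\tilde h_k$ be the loss after $k$ steps of gradient descent, with the same step size, on the network linearized at $\Theta_0$. Let $H_k=H(V_k^\top\odot V_k^\top,W_k)$ be the tangent kernel of the hidden layer, and put $\varrho_k=\|V_k\|^2/\|V_0\|^2$.

**Theorem 4 (Non-lazy training).** *Under Assumptions 1–3, with $\eta\le n^{-C}$, the following hold w.h.p. for every admissible $Y_0$.*

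*(a) If $\kappa\le1-\delta$, then $(1-o(1))\varrho_kH_0\preceq H_k\preceq(1+o(1))\varrho_kH_0$ for all $k$.*

*(b) If $\kappa\le1-\delta$ and $\beta=0$, then*
$$\varrho_\infty=1-\kappa+o(1).$$
*If also $\kappa\ge\delta$, then*
$$\sup_k\big(h(\Theta_k)-\tilde h_k\big)\ge h(\Theta_0)/C.$$

*(c) If $\kappa\le1-\delta$, then $\big|\varrho_\infty-\beta\sqrt{\operatorname{trace}(K^{-1})/M}\big|\le1+o(1)$.*

*(d) If $1\le\kappa\le B$ and $\beta=0$, then $\inf_k\varrho_k\le\delta$.*

Part (b) is a lower bound of the kind requested in [20], in a regime where convergence is guaranteed. Since $\delta$ is arbitrary, parts (b) and (d) identify $\kappa=1$ as the threshold for collapse. By Lemma 1, $\operatorname{trace}(K^{-1})\asymp n$, so the square root in (c) has order $\sqrt\kappa$. Random labels can therefore enlarge the kernel by an arbitrarily large constant factor.

*Proof.* By Lemma 7 with a large $C_1$, it suffices to argue for the flow. Part (a) is (6) with $s=t$, together with (R1).

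Suppose that $\beta=0$ and $t_*=T$. Then $\gamma\|y\|_{K^{-1}}^2=o(1)$, so (9) gives $\varrho(\varrho-1+\kappa)\le o(1)$ and $\varrho\ge1-\kappa-o(1)$. Since $\varrho\ge\delta/2$, we obtain $\varrho=1-\kappa+o(1)$. This proves the first claim of (b).

For $\kappa\ge1$, that conclusion contradicts (R1). Hence $t_*<T$, and $\|v(t_*)\|^2=\delta/2$ for some $y_0$. By Lemma 4, changing $y_0$ moves $v(t_*)$ by at most $C\sqrt\gamma L=o(1)$. This proves (d).

For (c), put $\zeta=\sqrt\gamma\|y\|_{K^{-1}}$. Gaussian concentration gives $\zeta=\beta\sqrt{\gamma\operatorname{trace}K^{-1}}+o(1)$. By (9), $|\varrho^2-\zeta^2|\le\varrho+o(1)$. Divide by $\varrho+\zeta$.

It remains to compare the losses in (b). Integrating the last identity of (4) gives
$$2\gamma\int_0^T\|r\|^2dt=\|v(0)\|^2-\varrho+o(1)=\kappa+o(1).$$
The linearized flow has residual $\tilde r(t)=e^{-tA(0)}r(0)$. Put $f_0=\Phi_0^\top v(0)$. Since $\Phi_0^\top\Phi_0\succeq f_0f_0^\top/\|v(0)\|^2$, we have
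$$A(0)\succeq(1-o(1))(K+\gamma f_0f_0^\top).$$
Also $\gamma\|f_0\|_{K^{-1}}^2=\kappa+o(1)$ by (7), and $\|r(0)+f_0\|\le C$. The Sherman–Morrison formula yields
$$2\gamma\int_0^\infty\|\tilde r\|^2dt=\gamma\,r(0)^\top A(0)^{-1}r(0)\le\frac\kappa{1+\kappa}+o(1).$$
The two integrals differ by at least $\delta^2/2-o(1)$. By Lemma 3, times beyond a large constant contribute less than $\delta^2/4$ to the first one. Hence, at some $t\le C$,
$$\|r(t)\|^2-\|\tilde r(t)\|^2\ge\frac1{C\gamma}\ge\frac{\|r(0)\|^2}C.$$
Finally, $\tilde h_k\le M\|\tilde r(2M\eta k)\|^2$, because $0\le1-x\le e^{-x}$ on $[0,1]$. Lemma 7 transfers the gap to the iterates. ∎

## 7 Conclusions and future work

At the initialization scale of [20], the width needed for a uniform convergence guarantee is $(1+o(1))n$. With larger output weights, sublinear width suffices, and the number $\kappa$ measures the departure from lazy training.

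Several questions remain. Our exponent $c$ is small, and the non-lazy result is far from the parameter-counting bound $d_1\approx n/d_0$. It is limited to one output and to smooth centered activations. We do not know whether gradient descent recovers after the collapse in Theorem 4(d). The change we identify in the hidden layer's kernel is a rescaling to leading order, and we make no claim about generalization.

## Appendix A. Proofs of Lemmas 1 and 2

We use Gaussian concentration and isoperimetry [12], and the matrix Bernstein and Chernoff inequalities [22]. We also use the bound
$$\mathbb E\,\sigma_{\max}(Z)\le\sqrt{2\log(n_1+n_2)}\,\max\big\{\sigma_{\max}(\mathbb EZZ^\top),\ \sigma_{\max}(\mathbb EZ^\top Z)\big\}^{1/2}\tag{10}$$
for an $n_1\times n_2$ matrix $Z$ with centered jointly Gaussian entries [22, Theorem 4.1.1]. All tensors below lie in tensor powers of the span of the data, so the logarithm is always $O(L)$.

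**Proof of Lemma 1.** We have $\nabla^kF_u(w)=\sum_iu_i\phi^{(k)}(\langle w,x_i\rangle)x_i^{\otimes k}$. Its Hermite expansion gives
$$\mathbb E\|\nabla^kF_u(w)\|^2=\sum_{l\ge k}\frac{c_l^2}{(l-k)!}\|X^{*l}u\|^2.$$
The term $l=p$ shows that $\Sigma\succeq I/C$, using only Assumption 1. Since $c_0=0$, comparing $k=0$ with $k=1$ gives $\Sigma\preceq K$.

By Schur's inequality for entrywise products [9], $\sigma_{\max}(X^{*l})$ is nonincreasing in $l\ge1$. The terms with $l\ge q$ therefore sum to at most $B^2\|u\|^2\,\mathbb E\phi^{(k)}(g)^2$. The terms with $l<q$ are at most $C$ times the corresponding terms for $k=0$. Thus $\mathbb E\|\nabla^kF_u\|^2\le Cu^\top\Sigma u$. Finally, $\operatorname{trace}K=n\,\mathbb E\phi'(g)^2$. ∎

The same formula gives, for every $w$,
$$\|\nabla^kF_u(w)\|\le C\varepsilon\sqrt n\,\|u\|\quad(1\le k\le q),\qquad\|\nabla^qF_u(w)\|\le C\|u\|.\tag{11}$$

**Proof of Lemma 2.** After conjugation by $K^{-1/2}$, the independent summands of $H(b\odot b',W_0)$ have norm at most $CL^4\varepsilon^2n/m$, by (11). Their total matrix variance is at most $CL^8\varepsilon^2n/m$. Both quantities are below $n^{-\alpha/2}$, so Bernstein's inequality proves the first claim of (b).

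The same argument, with weights $1/m$ and Lemma 1, proves the first bound in (5). For the second, truncate the rows of $\Phi_0$ to the event $\|X^\top w_j^0\|_\infty\le L$. Their squared norms are then at most $CL^2n$, and the upper Chernoff bound applies.

The rows of $\Phi_0$ are independent and centered, so $\mathbb E\|\Phi_0^\top b\|_{K^{-1}}^2=\tau\|b\|^2$. This norm is a $C\varepsilon\sqrt n\|b\|$-Lipschitz function of $W_0$. Gaussian concentration proves the second claim of (b), and likewise bounds $\|\Phi_0^\top v(0)\|$.

The remaining claims follow from Gaussian tail bounds and from (b), applied conditionally on $a$. ∎

## Appendix B. Proof of Lemma 3

**The norm $N$.** Fix $W_0$ with $\|W_0X\|_\infty\le L$, and let $\zeta\sim\mathcal N(0,I_n)$. Then
$$\mathbb EN(\zeta)\le CL^2.\tag{12}$$
Indeed, $F_\zeta(w_j^0)$ has variance at most $CL^2n$, and $\mathbb E\|\nabla F_\zeta(w_j^0)\|^2\le Cn$. For $k\ge2$, flatten $\nabla^kF_\zeta(w_j^0)$ into the matrix
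$$X\operatorname{diag}\big(\zeta\odot\phi^{(k)}(X^\top w_j^0)\big)(X^{*(k-1)})^\top.$$
Both variances in (10) are at most $C\varepsilon^2n$. Taking maxima over the indices costs at most a factor $C\sqrt L$, which proves (12).

For any seminorm $Q$, conditioning on the component of $\zeta$ along $u$ gives
$$Q(u)\le\sqrt{\pi/2}\,\|u\|\,\mathbb EQ(\zeta).\tag{13}$$
On $\mathcal E$ we have $\|r(0)\|\le C\sqrt n$, and $\chi(0)=\sqrt n$. Thus (11)–(13) give (R4) and (R5) at time zero. Conditions (R1)–(R3) at time zero follow directly from $\mathcal E$.

**Taylor bounds.** The same flattening shows that, for every $w$,
$$\|\nabla^{q+1}F_u(w)\|_{\rm op}\le C\|u\|_\infty\sigma_{\max}(X)\sigma_{\max}(X^{*q})\le C\varepsilon\sqrt n\,N(u).$$
Expanding around $w_j^0$ and using (R4), we obtain, for $w\in\mathcal B_j$,
$$\|\nabla^2F_r(w)\|_{\rm op}+\|\nabla F_r(w)-\nabla F_r(w_j^0)\|\le C\Lambda^{2q+5}\varepsilon\sqrt n\,\chi,\tag{14}$$
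$$|F_r(w)|+\|\nabla F_r(w)\|+\|\nabla^2F_r(w)\|_{\rm op}\le C\Lambda^{q+6}\sqrt n\,\chi.\tag{15}$$

**The trajectory.** By (R1) and (R2), $A\succeq\delta K/4$. Since $K\succeq I/C$,
$$\frac d{dt}\|r\|\le-\frac{\delta\|r\|_K^2}{4\|r\|}\le-\frac{\|r\|_K}C.$$
This proves the decay of $r$ and the bound on $\int\|r\|_K$. The last identity of (4) then gives $\|v\|^2\le C+C\gamma n\le C$.

By (5), $\min_j\|\nabla F_r(w_j^0)\|\le C\|r\|_K$. As long as every $w_j$ lies in $\mathcal B_j$, (R5) and (14) give
$$\max_j\|\nabla F_r(w_j)\|\le C\|r\|_K+2\sqrt n\,\chi/L.$$
Since $\int_0^T\chi\le3L$, the right side integrates to at most $C\sqrt n$. By (R3), $\|w_j-w_j^0\|\le CL^2\sqrt{n/m}<\Lambda$, so no neuron leaves its ball.

The first term of $\lambda$ has integral at most $C\sqrt{\gamma n}\le C$. By (14), the second has integral $o(1)$. ∎

## Appendix C. Proof of Lemma 4

Write $\Delta=\Theta'-\Theta$, $u=r'-r$ and $f(\Theta)=\Phi^\top v$. By Lemma 3, the segment from $w_j$ to $w_j'$ lies in both $\mathcal B_j$ and $\mathcal B_j'$.

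**Parameters.** The remainder $\langle r,f(\Theta')-f(\Theta)-\nabla f(\Theta)\Delta\rangle$ equals
$$\sum_j(v_j'-v_j)\langle\nabla F_r(w_j),w_j'-w_j\rangle+\sum_jv_j'\big[F_r(w_j')-F_r(w_j)-\langle\nabla F_r(w_j),w_j'-w_j\rangle\big].$$
Its absolute value is at most $\lambda\|\Delta\|^2$. The same holds with the two trajectories exchanged. Since $\dot\Theta=\nabla f(\Theta)^\top r$,
$$\frac12\frac d{dt}\|\Delta\|^2\le\langle u,y'-y-u\rangle+(\lambda+\lambda')\|\Delta\|^2\le\frac12\|y'-y\|^2-\frac12\|u\|^2+(\lambda+\lambda')\|\Delta\|^2.$$
Grönwall's inequality, Lemma 3 and $T=L^2$ give
$$\|\Delta(t)\|^2+\int_0^t\|u\|^2\le CD^2.\tag{16}$$
Since $\|\Phi\|\le C\Lambda\sqrt{mn}$ and $\gamma\le1/m$, we also have the crude bound
$$\|u\|\le\|y'-y\|+\|\Phi'-\Phi\|\|v'\|+\|\Phi\|\|v'-v\|\le C\Lambda\sqrt n\,D.\tag{17}$$

**Residuals.** Put $U_j=\sup_{\mathcal B_j}(|F_u|+\|\nabla F_u\|+\|\nabla^2F_u\|)$. Taylor expansion with remainder of order $q$, together with (5) and (11), gives
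$$\sum_jU_j^2\le C\Lambda^{2q}m\|u\|_K^2.$$
Now
$$u^\top Ar=\sum_j\big[v_j^2\langle\nabla F_u(w_j),\nabla F_r(w_j)\rangle+\gamma F_u(w_j)F_r(w_j)\big].$$
Hold $u$ and $r$ fixed, and move $(w_j,v_j)$ linearly to $(w_j',v_j')$. By (R3), (15) and $\gamma\le1/m$, the $j$th summand changes by at most
$$CL^4m^{-1}\Lambda^{q+6}\sqrt n\,\chi\,U_j\|\Delta_j\|,$$
where $\Delta_j$ is the block of $\Delta$ belonging to neuron $j$. Summing, and using (16) and $n/m\le\Lambda$, gives $|u^\top(A'-A)r|\le\Gamma\chi D\|u\|_K$.

Since $\dot u=-A'u-(A'-A)r$ and $A'\succeq\delta K/4$, it follows that
$$\frac d{dt}\|u\|^2+\frac{\|u\|_K^2}C\le C\Gamma^2\chi^2D^2.\tag{18}$$
For $t\ge1/n$, integrate (18) from $s$ to $t$ and average over $s\in[t-t/\Gamma,t]$. By (16),
$$\|u(t)\|^2\le C\Gamma D^2/t+C\Gamma D^2\le CL^2\Gamma\chi^2D^2.$$
For $t\le1/n$, the same bound follows from (17).

Finally, multiply (18) by $t+1/n$ and integrate. Using (16) and (17), we get $\int_0^t\chi^{-2}\|u\|_K^2\le CL^2\Gamma^2D^2$. Since $\int_0^T\chi^2\le CL$, the Cauchy–Schwarz inequality gives $\int_0^t\|u\|_K\le CL^2\Gamma D$. ∎

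## Appendix D. Proof of Lemma 5

### D.1 Concentration on a subset

**Lemma 8.** *Let $\mathcal A$ be a measurable subset of a standard Gaussian space.*

*(a) Suppose that $\mathcal A=-\mathcal A$ and that $G:\mathcal A\to\mathbb R^k$ is odd and $\ell$-Lipschitz. Let $Q$ be a seminorm with standard Gaussian mean at most $\mu$. Then $\mathbb P(\mathcal A\cap\{Q(G)>CL\ell\mu\})\le e^{-L^2}$.*

*(b) Suppose that a measurable $G:\mathcal A\to\mathbb R$ changes by at most $\ell$ between points at distance at most $3L$. There is a number $\bar G$, depending only on the law of $G$ restricted to $\mathcal A$, such that $\mathbb P(\mathcal A\cap\{|G-\bar G|>\ell\})\le2e^{-L^2/2}$.*

*Proof.* (a) Extend $G$ by Kirszbraun's theorem [19] and take the odd part. The result agrees with $G$ on $\mathcal A$, is $\ell$-Lipschitz, and has mean zero. The Maurey–Pisier inequality [18] states that
$$\mathbb EQ(G-\mathbb EG)\le\frac\pi2\,\mathbb EQ(\nabla G(\mathbf g)\mathbf g'),$$
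where $\mathbf g'$ is an independent copy of $\mathbf g$. Given $\mathbf g$, the vector on the right is Gaussian with covariance at most $\ell^2I$. Hence $\mathbb EQ(G)\le\pi\ell\mu/2$. By (13), $Q\circ G$ is $2\ell\mu$-Lipschitz, and Gaussian concentration applies.

(b) Put $\pi_0=\mathbb P(\mathcal N(0,1)>L)$. If $\mathbb P(\mathcal A)\le\pi_0$, take $\bar G=0$. Otherwise let $\bar G$ be the least $s$ with $\mathbb P(\mathcal A\cap\{G\le s\})\ge\pi_0$. Then $\mathbb P(\mathcal A\cap\{G<\bar G\})\le\pi_0$. By Gaussian isoperimetry, the $3L$-neighborhood of $\mathcal A\cap\{G\le\bar G\}$ has measure at least $1-\pi_0$. On its intersection with $\mathcal A$ we have $G\le\bar G+\ell$. ∎

### D.2 A seminorm that controls the Jacobian

Fix $W_0$ satisfying (5). For $\Delta\in\mathbb R^{m\times d_0}$ with rows $\Delta_j$, define
$$S(\Delta)=\|\Delta X\|_\infty+\max_{2\le k\le q}\ \sup_{\|z\|_K\le1}\Big(\frac1m\sum_j\|\nabla^kF_z(w_j^0)[\Delta_j]\|^2\Big)^{1/2}.$$
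Then
$$S(\operatorname{diag}(b)\Delta)\le\|b\|_\infty S(\Delta),\qquad S(\Delta)\le C\max_j\|\Delta_j\|.\tag{19}$$
For every $w$, we have $\|\nabla^{q+1}F_z(w)[\Delta_j]\|\le C\sigma_{\max}(X^{*q})\|z\|\|\Delta X\|_\infty$. If $\max_j\|\Delta_j\|\le\Lambda$, Taylor's formula therefore gives
$$\frac1m\sum_j\|\nabla F_z(w_j^0+\Delta_j)-\nabla F_z(w_j^0)\|^2\le C\Lambda^{2q-2}S(\Delta)^2\|z\|_K^2.\tag{20}$$

Let $Ju$ be the matrix with rows $\nabla F_u(w_j^0)$. We claim that, for $\zeta\sim\mathcal N(0,I_n)$,
$$\mathbb E\,S(JK^{-1/2}\zeta)\le CL\varepsilon\sqrt n.\tag{21}$$
Put $P=JK^{-1/2}\zeta$. By (11), each row $P_j$ has covariance at most $C\varepsilon^2nI$. This handles the term $\|PX\|_\infty$. By (5), the whole array $P$ has covariance at most $CmI$.

Consider the Gaussian operator $\mathcal Z:z\mapsto(\nabla^kF_z(w_j^0)[P_j])_j$. The row covariance bound and (5) give
$$\mathbb E\|\mathcal Zz\|^2\le C\varepsilon^2nm\|z\|_K^2.$$
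For a family of tensors $E=(E_j)$,
$$(\mathcal Z^\top E)_i=\sum_j\phi^{(k)}(\langle w_j^0,x_i\rangle)\langle x_i^{\otimes(k-1)},E_j\rangle\langle x_i,P_j\rangle.$$
The covariance bound for the whole array gives
$$\mathbb E\|\mathcal Z^\top E\|_{K^{-1}}^2\le Cm\sum_{i,j}\langle x_i^{\otimes(k-1)},E_j\rangle^2\le C\varepsilon^2nm\|E\|^2.$$
Applying (10) to $\mathcal ZK^{-1/2}$ proves (21).

### D.3 Estimates at a fixed time

Fix $t\le T$. Each estimate in this subsection holds on $\mathcal G_t$, for all $y_0$, outside an event of probability $e^{-L^2/C}$.

**Sign symmetry.** Negating $(a,\xi,y_0)$ negates $v,r,R$ and leaves $W$ unchanged. For fixed $W_0$, the section of $\mathcal G_t$ is therefore symmetric. For $y_0=0$, the three vectors are odd functions of $(a,\xi)$ on that section. Lemma 4 applies there with $D\le C\omega_2\|\mathbf g'-\mathbf g\|$.

Apply Lemma 8(a) to each $v_j$, to $r$ with the norm $N$, and to $K^{1/2}R$ with the seminorm $S(JK^{-1/2}\,\cdot)$. Use (12), (21), $\sqrt\gamma\,\omega_2=m^{-1/2}$ and $\omega_2\le\Lambda$. We obtain
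$$\|v\|_\infty\le\frac{CL}{\sqrt m},\qquad N(r)\le CL^4\Lambda^{q+9/2}\chi,\qquad S(JR)\le CL^4\Lambda^{2q+8}\varepsilon\sqrt n.\tag{22}$$
Changing $y_0$ has $D\le CL\le\omega_2$. By Lemma 4 and (13), the same bounds hold for every $y_0$.

**Exchangeability.** Let $\mathbf g,\mathbf g'\in\mathcal G_t$ be within distance $3L$. For any two choices of $y_0$, we have $D\le CL\Lambda$. By (11), (14) and Lemma 4, the two values of $\|\nabla F_r(w_j^0)\|$ differ by at most
$$C\varepsilon\sqrt n\,\chi\,\big(L^2\Lambda\sqrt\Gamma+\Lambda^{2q+5}\big)\le\sqrt n\,\chi/\Lambda.$$
Apply Lemma 8(b) with $y_0=0$. The set $\mathcal G_t$ is invariant under permutations of the neurons, so the center $\bar G$ is the same for every $j$. Consequently, for all $y_0$,
$$\max_j\|\nabla F_r(w_j^0)\|-\min_j\|\nabla F_r(w_j^0)\|\le4\sqrt n\,\chi/\Lambda.\tag{23}$$

**Weak dependence of $v$ on $W_0$.** Now fix $(a,\xi)$. Moving $W_0$ by at most $3L$ within $\mathcal G_t$, and changing $y_0$, changes $v_j(t)$ by at most $CL\sqrt\gamma$. Lemma 8(b) and (2) give a vector $\bar v(t)$, depending only on $(a,\xi,t)$, such that
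$$\|v(t)-\bar v(t)\|_\infty\le CL^{-3}/\sqrt m.\tag{24}$$
By (R3), we may truncate its entries at $L^2/\sqrt m$.

### D.4 Closing the argument

On $[0,t_*]$, the vectors $v,r,R$, the matrix $W$ and the function $\chi$ are $n^C$-Lipschitz in time. Choose a deterministic grid in $[0,T]$, containing $0$, with sufficiently small inverse-polynomial spacing. By a union bound, w.h.p. (22)–(24) hold at every grid point up to $t_*$. Rounding down to the grid extends them to $[0,t_*]$, with larger constants. Since $\bar v$ is independent of $W_0$, we may also assume that Lemma 2(b) holds for all pairs $\bar v(s),\bar v(t)$ of grid values.

By (24), the entries of $v(s)\odot v(t)$ and $\bar v(s)\odot\bar v(t)$ differ by at most $C/(Lm)$. Together with (5), this proves (6) with $W_0$ in place of $W(t)$. Also,
$$\sqrt\gamma\,\|\Phi_0^\top(v-\bar v)\|_{K^{-1}}\le C\sqrt{\gamma m+L^4\gamma n}\;L^{-3}\le C/L,$$
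which proves (7).

It remains to replace $W_0$ by $W(t)$. Integrating (3) by parts gives
$$W(t)-W_0=\operatorname{diag}(v(t))JR(t)-\int_0^t\operatorname{diag}(\dot v)JR\,ds+E,$$
where $E_j=\int_0^tv_j[\nabla F_r(w_j)-\nabla F_r(w_j^0)]\,ds$. By (14), $\|E_j\|\le\Lambda^{2q+6}\varepsilon$. By (15) and $\gamma\sqrt{nm}\le C$,
$$\int_0^t\|\dot v\|_\infty\,ds\le CL\Lambda^{q+6}/\sqrt m.$$
Hence (19) and (22) yield
$$S(W(t)-W_0)\le CL^5\Lambda^{3q+14}\varepsilon\sqrt{n/m}+C\Lambda^{2q+6}\varepsilon\le\Lambda^{-q-1}.$$
By (20) and (5), whenever $\|b\|_\infty\le L^4/m$,
$$\|H(b,W(t))-H(b,W_0)\|_{\rm rel}\le CL^4\Lambda^{-2}.$$
This proves (6).

By (6), (22) and (23), conditions (R2)–(R5) hold on $[0,t_*]$ with their right sides halved. The admissible $y_0$ form a compact set. By continuity, $t_*<T$ is possible only if (R1) is an equality at $t_*$ for some $y_0$. ∎

## Appendix E. Proof of Lemma 7

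Put $\mathcal L=\frac12\|r\|^2$ and $\eta'=2M\eta$. Within distance one of the trajectory on $[0,t_*]$, the residual and the first three derivatives of $f(\Theta)=\Phi^\top v$ are bounded by $n^C$. On the trajectory, $\nabla^2\mathcal L\succeq-\lambda(t)I$ and $A\succeq I/C$. There is therefore a constant $C_3$ such that, within distance $n^{-C_3}$ of $\Theta(t)$,
$$\nabla^2\mathcal L\succeq-(\lambda(t)+1/T)I,\qquad A\succeq I/C.$$

Let $\hat\Theta$ be the piecewise linear interpolation of the iterates. While it remains in this neighborhood,
$$\frac{d}{dt}\hat\Theta=-\nabla\mathcal L(\hat\Theta)+O(n^C\eta').$$
Grönwall's inequality and Lemma 3 give $\|\hat\Theta(t)-\Theta(t)\|\le n^C\eta'$. For large $C_2$, the interpolation therefore stays in the neighborhood up to time $t_*$. This proves the first claim.

In this neighborhood, the descent inequality gives
$$\mathcal L(\Theta_{k+1})\le\mathcal L(\Theta_k)-\frac{\eta'}2\,r_k^\top A(\Theta_k)r_k\le(1-\eta'/C)\mathcal L(\Theta_k).$$
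If $t_*=T$, the residual of the last iterate before time $T$ has norm at most $C\sqrt n\,e^{-L^2/C}$. As long as the iterates stay near $\Theta(T)$, the same contraction bounds their remaining path length by $n^Ce^{-L^2/C}$. This is smaller than any fixed inverse power of $n$. By induction the iterates stay there forever, and they converge. ∎

## Appendix F. Proof of Theorem 2

Put $\theta=\alpha/9$ and $\sigma=n^{1/2-2\theta}$.

### F.1 The smallest singular value

We show that w.h.p. $\|\Phi_0u\|\ge\sigma\|u\|$ for all $u$. Since $\Sigma\succeq I/C$, we may work with the isotropic rows $z_j=\Sigma^{-1/2}\phi(X^\top w_j^0)$.

Let $l=\lceil n^{1-\theta}/L^3\rceil$. For a fixed orthogonal projection $\Pi$ of rank $l'\ge l$, the function $\|\Pi z_j\|$ has second moment $l'$. It is $Cn^{(1-\alpha)/2}$-Lipschitz in $w_j^0$. Hence, w.h.p.,
$$l'/4\le\|\Pi z_j\|^2\le4l'.\tag{25}$$

Let $Z_1$ consist of the first $n-l$ rows. By (25), each row has squared distance at least $l/4$ from the span of the others. The negative second moment identity [21, Lemma A.4] equates the sum of the inverse squares of these distances with $\sum_{i\le n-l}\sigma_i(Z_1)^{-2}$. This sum is thus at most $4n/l$.

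At most $l$ of these singular values can then lie below $l/(2\sqrt n)$. Adding the kernel, we find a subspace $\mathcal U$ of dimension $2l$, determined by $Z_1$, such that
$$\|Z_1u\|\ge\frac l{2\sqrt n}\operatorname{dist}(u,\mathcal U).$$

Let $Z_2$ consist of the next $m_2=\lceil n^{1-\theta}\rceil$ rows, which are independent of $\mathcal U$. Truncating their norms and their projections on $\mathcal U$ as in (25) changes their second moment matrix by $o(1)$. Since $m_2/l\ge L^3/2$, the matrix Chernoff inequalities give, w.h.p.,
$$\|Z_2u\|\ge\tfrac12\sqrt{m_2}\,\|u\|\quad(u\in\mathcal U),\qquad\sigma_{\max}(Z_2)\le L\sqrt n.$$
Let $u$ be a unit vector. If $\operatorname{dist}(u,\mathcal U)\le\sqrt{m_2}/(8L\sqrt n)$, then $\|Z_2u\|\ge\sqrt{m_2}/4$. Otherwise, $\|Z_1u\|\ge n^{1/2-3\theta/2}/(16L^4)$. Both bounds exceed $\sigma$ by a factor tending to infinity, which proves the claim.

### F.2 Convergence

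Let $\ell$ be the Lipschitz constant of $\phi$, and put $\Phi_k=\phi(W_kX)$ and $E_k=Y-V_k\Phi_k$. Gaussian concentration gives, w.h.p.,
$$\|\Phi_0\|\le C\sqrt{mn},\qquad\|V_0\|\le CL,\qquad\|E_0\|\le CL\sqrt n.$$
Set $\nu=\|V_0\|+8\|E_0\|/\sigma\le CLn^{2\theta}$. Since $8\theta<\alpha$,
$$32\,\ell^2\sigma_{\max}(X)^2\nu^2\le\sigma^2.\tag{26}$$

Suppose inductively that $\|\Phi_i-\Phi_0\|\le\sigma/2$, $\|V_i\|\le\nu$ and $\|E_i\|\le\|E_0\|$ for $i\le k$. The step size ensures $2\eta\,\sigma_{\max}(\Phi_k)^2\le1$. The updates satisfy
$$\|V_{k+1}-V_k\|=2\eta\|E_k\Phi_k^\top\|\le\nu,\qquad\|\Phi_{k+1}-\Phi_k\|\le2\eta\ell^2\sigma_{\max}(X)^2\nu\|E_k\|.$$
As in [16], write
$$E_{k+1}=E_k(I-2\eta\Phi_k^\top\Phi_k)-V_{k+1}(\Phi_{k+1}-\Phi_k).$$
The first term has squared norm at most $\|E_k\|^2-2\eta\|E_k\Phi_k^\top\|^2$. Since $\|E_k\Phi_k^\top\|\ge\sigma\|E_k\|/2$, its norm is at most $\|E_k\|-\frac{\eta\sigma}2\|E_k\Phi_k^\top\|$. By (26), the second term has norm at most $\eta\sigma^2\|E_k\|/8$. Thus
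$$\|E_{k+1}\|\le\|E_k\|-\frac{\eta\sigma}4\|E_k\Phi_k^\top\|\le(1-\eta\sigma^2/8)\|E_k\|.$$
Summing these two inequalities over the steps gives
$$\sum_{i\le k}\|V_{i+1}-V_i\|\le\frac{8\|E_0\|}\sigma,\qquad\sum_{i\le k}\|\Phi_{i+1}-\Phi_i\|\le\frac{16\ell^2\sigma_{\max}(X)^2\nu\|E_0\|}{\sigma^2}\le\frac\sigma{16}.$$
This closes the induction. The stated rate follows from $\sigma^2/8\ge n^{1-\alpha/2}$. The steps in both layers are summable, so the iterates converge.

### F.3 Optimality

If $d_1<n$, choose $Y$ with $\|Y\|=1$ and $Y\Phi_0^\top=0$. For $\omega_2=0$, both gradients vanish at $\Theta_0$, so $h(\Theta_k)=1$ for all $k$.

Excluding $\omega_2=0$ does not help. At a point $(W,V)$ near $(W_0,0)$, both gradients are $O(\|V\|+\|W-W_0\|)$. As $\omega_2\to0$, the loss therefore stays near $1$ for arbitrarily many steps, and no uniform rate is possible. ∎
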